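# Higher-order general dimensions for query learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Balcázar, Castro, Guijarro, Köbler and Lindner showed that the general dimension of a concept class $C$ determines its query complexity up to a factor $\ln\|C\|$, for every type of query. We make this dimension the first member of a sequence of lower bounds $\mathrm{Gdim}_r$, each defined by a condition on $r$ answering schemes at a time. For every protocol and every $r\ge2$, the query complexity is at most $\mathrm{Gdim}_r^{\,1+1/(r-1)}$, whatever the size of $C$. If the target determines the answers, as with membership queries, it is also at most $O((\ln\|C\|)^{1/(r-1)})\,\mathrm{Gdim}_r$. Both exponents are optimal for every $r$. The same bounds hold for approximate learning, with no loss of accuracy and no need for queries that test a hypothesis.

*Keywords:* Query learning; General dimension; Teaching sets; Unambiguous certificates

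## 1. Introduction

In Angluin's model [3], a learner identifies an unknown member of a concept class $C$ by questioning a teacher. Much work has gone into estimating the number of questions needed by parameters that do not follow the dialogue move by move, such as the extended teaching dimension [12] and the certificate size [13]. Balcázar et al. [5] found one such parameter for all types of queries. Their main theorem [5, Theorem 8] states that every protocol $P$ satisfies

$$\mathrm{Gdim}(C,P)\le \mathrm{QC}(C,P)\le \lceil\ln\|C\|\rceil\,\mathrm{Gdim}(C,P). \tag{1}$$

The gap can be large. Under equivalence queries, the class of all $n$-ary Boolean functions has dimension 2 and query complexity $2^n$.

Sharper estimates are known for particular protocols. For membership queries, Moshkov [17] and Hegedüs [12] save a factor of order $\log \mathrm{Gdim}$. Together with the lower bound $\log\|C\|$, this determines the query complexity up to a factor $O(\log\|C\|/\log\log\|C\|)$. A fractional version of their dimension is studied in [4]. For equivalence queries, Hanneke, Livni and Moran [11], improving on Chase and Freitag [7], place the query complexity between $\max(L,K-1)$ and $O(LK\log K)$. Here $L$ is the Littlestone dimension and $K$ the dual Helly number. Finally, unambiguous certificates determine the depth of decision trees up to a square, and this exponent is optimal [2,9,10]. Each of these estimates loses a nearly logarithmic factor or a square.

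In this paper we reduce both losses polynomially. We define dimensions $\mathrm{Gdim}=\mathrm{Gdim}_1\le\mathrm{Gdim}_2\le\cdots$ and prove, for every protocol and every $r\ge2$, that

$$\mathrm{Gdim}_r(C,P)\le\mathrm{QC}(C,P)\le\mathrm{Gdim}_r(C,P)^{1+1/(r-1)}. \tag{2}$$

For protocols in which the target determines every answer, we also prove

$$\mathrm{QC}(C,P)\le 18\,\lceil\ln\|C\|\rceil^{1/(r-1)}\,\mathrm{Gdim}_r(C,P). \tag{3}$$

Thus a condition on triples gives the exponent $3/2$ for all protocols, and the factor $O(\sqrt{\ln\|C\|})$ for membership queries. The case $r=2$ of (2) is the classical certificate argument [6,18]. To our knowledge, the bounds for $r\ge3$ and the matching examples are new.

Since (1) is tight, some further parameter is unavoidable, and ours has a price. It asks for the certificates of different answering schemes to be chosen jointly, so it does not have the max–min form of Gdim. In this respect it resembles unambiguous certificate complexity and the non-clashing teaching dimension [14].

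Section 2 recalls the framework of [5]. Section 3 defines the new dimensions and proves (2), and Section 4 proves (3). Section 5 shows that the exponents are optimal and that (3) does not extend to all protocols. Section 6 treats approximate learning.

## 2. Protocols and answering schemes

We write $\|X\|$ for the cardinality of $X$, $\log$ for the binary logarithm, and $B_n$ for the set of Boolean functions on $\{0,1\}^n$. An *answer* is a set $\Lambda\subseteq B_n$, read as the statement that the target lies in $\Lambda$. A *protocol* $P$ specifies a set $P_q$ of possible answers for each query $q$ in a set $Q$. As in [5], all protocols are *complete*: the answers in each $P_q$ cover $B_n$.

Fix a class $C\subseteq B_n$ with at least two members. For a set $A$ of answers, $C(A)$ consists of the concepts in $C$ that lie in all of them. We say that $A$ *succeeds* if $\|C(A)\|\le1$. A teacher with target $f\in C$ may reply to $q$ with any member of $P_q$ that contains $f$. The *query complexity* $\mathrm{QC}(C,P)$ is the least number of adaptive queries with which a deterministic learner obtains a successful set of answers from every teacher.

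An *answering scheme* $T$ fixes one answer $T(q)\in P_q$ for each query. We put $T(S)=\{T(q)\mid q\in S\}$. The scheme is *honest* if some $f\in C$ lies in all its answers. The *general dimension* $\mathrm{Gdim}(C,P)$ is the least $k$ such that every scheme $T$ has a set $S$ of at most $k$ queries for which $T(S)$ succeeds. A minimum over an empty set is $\infty$.

We call $P$ *deterministic* if, for each query $q$, each $f\in C$ lies in exactly one member of $P_q$. Membership queries, unspecified attribute value (UAV) membership queries and restricted equivalence queries are examples. A deterministic protocol has at most $\|C\|$ honest schemes.

## 3. The dimensions of order r for exact learning

The general dimension chooses a set of queries for each scheme separately. A learner has less freedom, because it can treat schemes differently only after asking a query on which they differ. We impose this requirement on $r$ schemes at a time.

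**Definition 1.** A *selector* $\sigma$ assigns to every scheme $T$ a finite set $\sigma(T)\subseteq Q$ such that $T(\sigma(T))$ succeeds. Its *width* is $\sup_T\|\sigma(T)\|$.

The selector is *$r$-coherent* if the following holds for all honest schemes $T_1,\dots,T_r$, not necessarily distinct, with $I=\sigma(T_1)\cap\dots\cap\sigma(T_r)$: either two of the schemes answer some query in $I$ differently, or $T_1(I)$ succeeds.

The *general dimension of order $r$*, $\mathrm{Gdim}_r(C,P)$, is the least width of an $r$-coherent selector.

Every selector is 1-coherent, so $\mathrm{Gdim}_1=\mathrm{Gdim}$. Repeating a scheme shows that $\mathrm{Gdim}_r\le\mathrm{Gdim}_{r+1}$. For membership queries, 3-coherence asks for teaching sets such that any three concepts, not all equal, fail to agree on some point common to their three sets. No order of the queries is prescribed.

**Lemma 2.** *For all $r\ge1$, $\mathrm{Gdim}_r(C,P)\le\mathrm{QC}(C,P)$.*

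**Proof.** Take a learner that needs at most $t$ queries. Run it against a scheme $T$ until the answers succeed, and let $\sigma(T)$ be the set of queries asked. The run ends within $t$ queries. Otherwise the first $t$ answers would be valid for some target in $C$ without succeeding.

The runs against $T_1,\dots,T_r$ coincide until two of the schemes answer some query differently, and that query lies in every $\sigma(T_i)$. If this never happens, all the sets $\sigma(T_i)$ are equal and their answers succeed. □

Already at order 2 the dimension detects two lower bounds that Gdim misses (see also Fig. 1). Both examples use the following observation. Let $\sigma$ be 2-coherent, and let $T$ and $T'$ be valid for distinct targets. Then they disagree somewhere on $\sigma(T)\cap\sigma(T')$, since answers containing two targets cannot succeed.

**Example 3.** Suppose that each query has at most $b$ answers, and let $\sigma$ be 2-coherent of width $u$. Fix a valid scheme $T_f$ for each $f\in C$. Uniformly random answers agree with $T_f$ on $\sigma(T_f)$ with probability at least $b^{-u}$, and these events are disjoint. Hence $\mathrm{Gdim}_2(C,P)\ge\log_b\|C\|$.

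**Example 4.** Let $P$ consist of equivalence queries from any hypothesis class, and let $C$ have Littlestone dimension $L$ [15]. So there is a complete binary tree of depth $L$ whose inner nodes carry points, such that for each path $s\in\{0,1\}^L$ some $f_s\in C$ takes the value $s_i$ at the $i$th node of the path, for all $i$. Let $T_s$ answer a hypothesis with its first error along $s$. If it makes no such error, $T_s$ gives any answer valid for $f_s$.

Let $\sigma$ be 2-coherent, and let $s,s'$ differ only in bit $i$. Some $h\in\sigma(T_s)\cap\sigma(T_{s'})$ is answered differently by the two schemes. It is therefore correct on the first $i-1$ nodes, and it errs at the $i$th node on one of the two paths. So for at least half of all $s$, the set $\sigma(T_s)$ contains a hypothesis whose first error along $s$ is at position $i$. Summing over $i$ gives $\mathrm{Gdim}_2(C,P)\ge L/2$.

| Class | Queries | Gdim | Higher order | QC |
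|---|---|---|---|---|
| Singletons in $B_n$ | UAV membership | $\min(n,3)$ | $\mathrm{Gdim}_2\ge n/\log3$ | $n$ |
| $B_n$ | Equivalence | $2$ | $\mathrm{Gdim}_2\ge2^{n-1}$ | $2^n$ |
| Markings (Section 5) | Leaf labels | $\le m$ | $\mathrm{Gdim}_r\le rm^{r-1}$ | $\ge m^r-1$ |

*Fig. 1. Dimensions and query complexities. Gdim and QC in the first two rows are taken from [5].*

We turn to the upper bound. Fix an $r$-coherent selector $\sigma$ of finite width $u$, where $r\ge2$. Our learners never repeat a query. At any point of a run, call a scheme *live* if it is honest and gives the answers received so far. By completeness a live scheme always exists. The *residue* $R(T)$ consists of the queries in $\sigma(T)$ that have not yet been asked.

The next lemma uses smallest intersections, a standard device in the study of $r$-wise intersecting set systems.

**Lemma 5.** *If the answers received so far do not succeed, there is a nonempty set $I$ of new queries such that every live scheme $T$ satisfies*

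$$\|I\cap R(T)\|\ge\|I\|/u^{1/(r-1)}.$$

**Proof.** Let $a_j$ be the least size of an intersection of the residues of $j$ live schemes, with repetitions allowed. Suppose that $a_r=0$. Then some $r$ live schemes share only queries that have already been asked. They agree on these queries, so by coherence a subset of the received answers succeeds. This contradicts the assumption. Hence

$$u\ge a_1\ge a_2\ge\dots\ge a_r\ge1,$$

and $a_j\le u^{1/(r-1)}a_{j+1}$ for some $j<r$. Let $I$ be an intersection of $j$ residues with $\|I\|=a_j$. For each live $T$, the set $I\cap R(T)$ is an intersection of $j+1$ residues, so it has at least $a_{j+1}$ elements. □

**Theorem 6.** *For every protocol $P$, every class $C$ and every $r\ge2$,*

$$\mathrm{Gdim}(C,P)\le\mathrm{Gdim}_r(C,P)\le\mathrm{QC}(C,P)\le\mathrm{Gdim}_r(C,P)^{1+1/(r-1)}.$$

**Proof.** Only the last inequality remains, and we may assume that $u=\mathrm{Gdim}_r(C,P)$ is finite. Until its answers succeed, the learner asks all queries in a set $I$ given by Lemma 5. The set of live schemes can only shrink. So each such step lowers the largest size of a live residue by at least $\|I\|/u^{1/(r-1)}$. That size is initially at most $u$ and is never negative. Thus at most $u\cdot u^{1/(r-1)}$ queries are asked. □

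## 4. Deterministic protocols

When the dimension is much larger than $\ln\|C\|$, Theorem 6 can be weaker than (1). For deterministic protocols we can combine two kinds of progress: discarding candidates, as in the proof of (1), and shortening residues. We keep the notation of Section 3.

**Lemma 7.** *Suppose that the answers received so far do not succeed. Let $\mu$ be a finitely supported distribution on the live schemes, and let $0<p,\delta<1$ satisfy $r\delta u p^{r-2}\le1/2$. Then, for $T$ drawn from $\mu$, one of the following holds.*

*(a) Some query lies in $R(T)$ with probability at least $p$.*

*(b) Some query $q$ satisfies $\Pr[T(q)=\Lambda]\le1-\delta$ for all $\Lambda\in P_q$.*

*(c) There are a set $I$ of at most $1/\delta$ new queries and answers $\Lambda_q$, $q\in I$, with $\Pr[T(q)\ne\Lambda_q]<\delta$, which succeed together with the received answers.*

**Proof.** Assume that (a) and (b) fail. Then every query $q$ has an answer $\Lambda_q$ with $\Pr[T(q)\ne\Lambda_q]<\delta$. The numbers $p_q=\Pr[q\in R(T)]$ satisfy $p_q<p$ and $\sum_qp_q\le u$.

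Draw $T_1,\dots,T_r$ independently from $\mu$ and put $I=\bigcap_iR(T_i)$. The event $T_i(q)\ne\Lambda_q$ is independent of the event that $q$ lies in the other $r-1$ residues. Therefore

$$\Pr[\exists i\ \exists q\in I:\ T_i(q)\ne\Lambda_q]\le r\delta\sum_qp_q^{\,r-1}\le r\delta up^{r-2}\le\frac12 .$$

Moreover,

$$\mathrm E\,\|I\|=\sum_qp_q^{\,r}\le up^{r-1}\le\frac1{4\delta},$$

so $\|I\|>1/\delta$ has probability at most $1/4$. Fix an outcome in which neither of these two events occurs. The schemes then agree on all of $\bigcap_i\sigma(T_i)$: they give the received answers to old queries, and the answers $\Lambda_q$ on $I$. By coherence these answers succeed, which gives (c). □

We apply the lemma to exponential weights, in the manner of the weighted majority algorithm [16].

**Theorem 8.** *For every deterministic protocol $P$, every class $C$ and every $r\ge2$,*

$$\mathrm{Gdim}_r(C,P)\le\mathrm{QC}(C,P)\le18\,\lceil\ln\|C\|\rceil^{1/(r-1)}\,\mathrm{Gdim}_r(C,P).$$

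**Proof.** Let $g=\lceil\ln\|C\|\rceil$ and let $u=\mathrm{Gdim}_r(C,P)$ be finite. If $u\le g$, Theorem 6 suffices. Otherwise put

$$\theta=g/u<1,\qquad p=(rg)^{-1/(r-1)},\qquad\delta=\theta p/3 .$$

Then $r\delta up^{r-2}=1/3$, so Lemma 7 applies. Consider the potential

$$\Phi=\sum_{T\text{ live}}e^{\theta\|R(T)\|}.$$

There are at most $\|C\|$ honest schemes, so initially $\Phi\le e^{2g}$. Also $\Phi\ge1$ at all times, and no term ever increases. Until its answers succeed, the learner applies Lemma 7 with $\mu(T)=e^{\theta\|R(T)\|}/\Phi$.

In case (a) it asks the given query. This multiplies $\Phi$ by at most $1-p(1-e^{-\theta})\le1-p\theta/2\le e^{-\delta}$.

In case (b) it asks the given query, which must be new. Every answer multiplies $\Phi$ by at most $1-\delta\le e^{-\delta}$.

In case (c) it asks all of $I$. If each $q\in I$ receives the answer $\Lambda_q$, the run is over. Otherwise $\Phi$ is multiplied by at most $\delta\le e^{-1}\le e^{-\delta\|I\|}$.

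Apart from a possible final step of at most $1/\delta$ queries, $\ln\Phi$ thus falls by at least $\delta$ per query. The number of queries is at most

$$(2g+1)/\delta\le 9u/p=9u(rg)^{1/(r-1)}\le18ug^{1/(r-1)},$$

because $r\le2^{r-1}$. □

In particular, a slowly growing order gives the query complexity up to a constant factor.

**Corollary 9.** *Let $r\ge2$. If $r\ge1+\log\mathrm{QC}(C,P)$, then $\mathrm{QC}(C,P)\le2\,\mathrm{Gdim}_r(C,P)$. If $P$ is deterministic and $r\ge1+\log\lceil\ln\|C\|\rceil$, then $\mathrm{QC}(C,P)\le36\,\mathrm{Gdim}_r(C,P)$.*

## 5. Optimality of the bounds

We construct examples for every order. For $r=2$ they follow the ideas behind pointer functions [10] and cheat sheets [1].

Fix $r,m\ge2$ and consider the complete $m$-ary tree of depth $r$. A *marking* $f$ chooses a child $f(v)$ of every inner node $v$, and we call the edge to that child *marked*. It defines labels $\ell_f$ from the top down. The root has the label $f$ itself. A node $w$ of depth $j$ with parent $v$ has the label

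$$\ell_f(w)=\begin{cases}\ell_f(v)&\text{if }w=f(v),\\ j&\text{otherwise.}\end{cases}$$

Exactly one leaf $x_f$ has the label $f$. All other leaves have labels in $\{1,\dots,r\}$. Let $S_f$ be the set of leaves whose path from the root contains a marked edge. Then $x_f\in S_f$ and $\|S_f\|=m^r-(m-1)^r\le rm^{r-1}$.

**Lemma 10.** *(i) If the markings $f_1,\dots,f_r$ are not all equal, their labels are not all equal at some leaf in $S_{f_1}\cap\dots\cap S_{f_r}$.*

*(ii) If every leaf is assigned a number from $\{1,\dots,r\}$, there are $m$ leaves on which this assignment agrees with no $\ell_f$.*

**Proof.** (i) Let $v_0$ be the root and $v_j=f_j(v_{j-1})$. The leaf $v_r$ lies in every $S_{f_j}$. We show by induction that the labels at $v_j$ are not all equal. This holds at the root. Given it at $v_{j-1}$, choose $i$ with $\ell_{f_i}(v_{j-1})\ne\ell_{f_j}(v_{j-1})$. At $v_j$, the marking $f_j$ keeps its label, which is a marking or a number less than $j$. The marking $f_i$ keeps its label or gets the label $j$. In both cases the two labels differ.

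(ii) Walk down from the root. In step $j$, move to a child whose subtree has no leaf assigned $j$. The walk cannot reach a leaf, as that leaf would have no number. So it stops at a node of some depth $j-1$ each of whose $m$ child subtrees has a leaf assigned $j$. A marking that agreed with these $m$ leaves would mark no edge out of that node. □

**Lemma 11.** *Leaves presented in any order can be labeled as they arrive, so that the complete labeling is $\ell_f$ for a marking $f$ whose leaf $x_f$ is the last one presented.*

**Proof.** Given the order, let $f(v)$ be the child whose subtree contains the last leaf below $v$. For a leaf $x$, let $v$ be the highest node whose subtree has $x$ as its last leaf. The edges from $v$ down to $x$ are marked, and the edge into $v$, if there is one, is not. So $\ell_f(x)$ is the depth of $v$, unless $x$ is the last leaf of all, in which case it is $f$. In either case it is known when $x$ arrives. □

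**Theorem 12.** *For all $r,m\ge2$ there are a class $C$ and a deterministic protocol $P$ with*

$$\mathrm{Gdim}_r(C,P)\le rm^{r-1},\qquad\ln\|C\|\le2m^{r-1}\ln m,\qquad\mathrm{QC}(C,P)\ge m^r-1.$$

*In particular, $\mathrm{QC}(C,P)\ge\mathrm{Gdim}_r(C,P)^{1+1/(r-1)}/(4r)$.*

**Proof.** Identify the markings with distinct members of $B_n$, for large enough $n$, and let $C$ consist of them. The tree has at most $2m^{r-1}$ inner nodes, which bounds $\ln\|C\|$. A query is a leaf, and an answer states its label. The additional answer $B_n-C$ makes the protocol complete.

For the honest scheme of $f$, select $S_f$. This succeeds because $x_f\in S_f$, and Lemma 10(i) gives $r$-coherence. For any other scheme, select one query answered by a marking or by $B_n-C$, if there is one. Otherwise select the $m$ leaves from Lemma 10(ii).

For the lower bound, answer as in Lemma 11. While two leaves remain unasked, either of them may come last, so two different markings are consistent with the answers. The final inequality follows from $(rm^{r-1})^{r/(r-1)}\le2rm^r\le4r(m^r-1)$. □

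**Corollary 13.** *For each fixed $r\ge2$, the exponent $1/(r-1)$ cannot be lowered in Theorem 6 or in Theorem 8, even for membership queries and with a larger constant factor.*

**Proof.** Give the markings distinct names of $c=O(m^{r-1}\log m)$ bits. Represent $f$ by a Boolean function with $r+c$ points for each leaf $x$, and with value 0 elsewhere. The first $r$ points are *flags*, and the $j$th flag is 1 exactly when $\ell_f(x)=j$. The other $c$ points hold the name of $f$ if $x=x_f$, and are 0 otherwise. One leaf query answers any membership query, so $m^r-1$ queries are still needed.

For $f$, select the flags of all leaves in $S_f$ and the name points of $x_f$. The points of $x_f$ alone identify $f$. To check coherence, take the leaf from Lemma 10(i). If one of its labels is a number, a flag of that leaf shows a disagreement. Otherwise the leaf is $x_{f_i}$ for every $i$, and one of its name points does.

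For a scheme that is not honest, suppose first that every leaf has a flag answered 1. Then Lemma 10(ii) gives $m$ answers that succeed. Otherwise some leaf has all its flags answered 0, and its $r+c$ answers succeed.

Hence $\mathrm{Gdim}_r\le r^2m^{r-1}+c$. As $m\to\infty$, both $\mathrm{Gdim}_r$ and $\ln\|C\|$ are at most $m^{r-1+o(1)}$, whereas $\mathrm{QC}/\mathrm{Gdim}_r\ge m^{1-o(1)}$. □

We next show that Theorem 8 needs its hypothesis. We let the teacher choose the labels, so that they need not be stored in the target. The class is kept small by random partitions, similar to Feige's partition systems [8].

**Theorem 14.** *For each fixed $r\ge2$ there are arbitrarily large classes $C$ and protocols $P$ with*

$$\mathrm{QC}(C,P)/\mathrm{Gdim}_r(C,P)=\Omega(\ln\|C\|/\ln\ln\|C\|).$$

**Proof.** Take $m$ copies of the tree. Given an assignment of arbitrary symbols to their leaves, inspect the trees in order. If the current tree agrees with some $\ell_f$ on $S_f$, record its symbols on $S_f$ and continue. This $f$ is unique by Lemma 10(i). If there is no such $f$, record all symbols of the tree and stop. Call the resulting partial assignment a *pattern*. It has at most $u=(r+1)m^r$ entries.

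**Claim 1.** Any $r$ patterns that are not all equal disagree at a leaf recorded in all of them.

**Proof of Claim 1.** Consider the first tree on which the patterns differ. All of them reach it. If two pass it with different markings, apply Lemma 10(i) to the markings that occur, repeated if necessary. The other patterns record the whole tree. If exactly one marking $f$ occurs, some pattern stops here, and it differs from $\ell_f$ on $S_f$. If no marking occurs, all the patterns record the whole tree. □

Encode the label $j$ as $0^{j-1}1$, and encode a marking as $0^r$ followed by its $c$-bit name. This code is prefix-free. Create a *group* for each pattern $\alpha$ whose symbols are labels, and one for each pair $(x,i)$ with $x$ a leaf and $1\le i\le r+c$. Every group has $u$ *slots*, numbered $0,\dots,u-1$.

Each concept will occupy one slot in every group. An answer *closes* a set of slots if it consists of the concepts that occupy none of them. There are three kinds of queries.

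- A leaf $x$ has an answer $\Lambda_{x,a}$ for each label $a$. If the code of $a$ is $b_1\cdots b_k$, this answer closes slot $b_i$ of group $(x,i)$ for each $i\le k$.
- The query $(x,i,s)$, where $2\le s<u$, has the answer closing slot $s$ of group $(x,i)$.
- The query $(\alpha,s)$, where $0\le s<u$, has the answer closing slot $s$ of group $\alpha$. It also has every answer $\Lambda_{x,a}$ such that $\alpha$ records a label other than $a$ at $x$.

In addition, every singleton in $B_n$ is an answer to every query, so the protocol is complete. If an answer to a query has several descriptions, we fix one of them when reading a scheme.

**Claim 2.** For every choice of the concepts, $\mathrm{Gdim}_r(C,P)\le3u$.

**Proof of Claim 2.** A scheme assigns symbols to the leaves, with singletons counted as extra symbols. Select the leaves of its pattern $\alpha$. If none is answered by a singleton, also select all queries $(\alpha,s)$. These succeed unless one of them returns some $\Lambda_{x,a}$ contradicting $\alpha$. In that case take the first such query, and the first position $i$ at which the codes of the two labels for $x$ differ. Slots 0 and 1 of group $(x,i)$ are both closed. Select all queries $(x,i,s)$ as well. They return a singleton or close the rest of the group.

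If $r$ schemes do not all have the same pattern, Claim 1 applies. If they do, they all select its leaves and any queries $(\alpha,s)$. Either they disagree there, or their selected sets are equal. So the selector is $r$-coherent. □

**Claim 3.** Any $t=m^{r+1}-1$ queries can be answered without singletons, so that $O(m^{r+1})$ slots are closed and every group keeps an open slot.

**Proof of Claim 3.** Repeated queries get their earlier answers. Fix labels on demand, using Lemma 11 in each tree, and answer leaf queries accordingly. Answer other queries by closing the named slot, except when $(\alpha,s)$ is the last unasked query of group $\alpha$. In that case, fix the labels of all leaves recorded in $\alpha$. Charging these leaves to the $u$ queries of the group shows that at most $t$ labels are ever fixed. So some tree remains incomplete.

The fixed labels cannot agree with $\alpha$. A pattern that stops in a tree disagrees there with every $\ell_f$, but every completed tree carries some $\ell_f$. A pattern that passes all trees has a marking as a label in each of them, but such a label is given only when a tree is completed. We can therefore reply with $\Lambda_{x,a}$ for a fixed label $a$ that contradicts $\alpha$.

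Each group $\alpha$ keeps its last slot, and each group $(x,i)$ keeps slot 0 or slot 1. At most $m$ distinct answers involve markings, so at most $rt+m(r+c)=O(m^{r+1})$ slots are closed. □

It remains to choose $C$. By convexity, $1-j/u\ge u^{-j/(u-1)}$ for $0\le j\le u-1$. Hence a uniformly random choice of one slot per group avoids a given set of closed slots as in Claim 3 with probability at least $e^{-O(m\ln m)}$. There are at most $\exp(m^{O(1)})$ such sets. By the union bound, some list of $e^{O(m\ln m)}$ choices contains, for each of these sets, a choice avoiding it.

Let $C$ have two concepts for every choice on the list. Then $\mathrm{QC}(C,P)\ge m^{r+1}$, so $\mathrm{QC}/\mathrm{Gdim}_r\ge m/(3r+3)$, while $\ln\|C\|=O(m\ln m)$. By (1), $\|C\|$ tends to infinity with $m$. □

## 6. The dimensions of order r for approximate learning

Let $d$ be a pseudo-metric on $B_n$. A set $A$ of answers *$\varepsilon$-succeeds* if $C(A)$ lies in a ball of radius $\varepsilon$. Replacing success by $\varepsilon$-success defines $\mathrm{QC}_{\varepsilon,d}$ and $\mathrm{Gdim}_{\varepsilon,d}$ as in [5]. The same replacement in Definition 1 defines $\mathrm{Gdim}_{r,\varepsilon,d}$.

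Theorem 29 of [5] bounds $\mathrm{QC}_{\varepsilon,d}$ by $2\lceil\ln\|C\|\rceil\,\mathrm{Gdim}_{\varepsilon-\gamma,d}$. It assumes that the protocol is *affirmative*: for each hypothesis, some query shows that its error is at most $\varepsilon$ or that it exceeds $\varepsilon-\gamma$. From order 2 on, neither this assumption nor the slack $\gamma$ is needed.

**Theorem 15.** *Let $P$ be any protocol, let $\varepsilon\ge0$ and $r\ge2$, and put $u=\mathrm{Gdim}_{r,\varepsilon,d}(C,P)$. Then*

$$\mathrm{Gdim}_{\varepsilon,d}(C,P)\le u\le\mathrm{QC}_{\varepsilon,d}(C,P)\le u^{1+1/(r-1)}.$$

*If $P$ is deterministic, then also $\mathrm{QC}_{\varepsilon,d}(C,P)\le18\lceil\ln\|C\|\rceil^{1/(r-1)}u$.*

**Proof.** If $u=0$, the empty set $\varepsilon$-succeeds and no query is needed. Otherwise the proofs of Lemmas 2, 5 and 7 and Theorems 6 and 8 apply unchanged. They use only that success is preserved when answers are added, and that $A$ succeeds when $C(A)=\emptyset$. Both properties hold for $\varepsilon$-success. □

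No such statement holds at order 1.

**Example 16.** Let $C$ consist of $m\ge2$ disjoint pairs, and take distinct functions $h_1,\dots,h_m\notin C$. Put $h_i$ at distance 1 from every concept outside the $i$th pair, and let all other distances between distinct functions be 2. A subset of $C$ with at least two members lies in a ball of radius 1 exactly when it misses a whole pair.

A query names one concept from each pair, and an answer excludes one of the named concepts. Every scheme excludes both members of some pair, since otherwise some query would name only concepts that the scheme never excludes. Hence $\mathrm{Gdim}_{\varepsilon,d}(C,P)\le2$ for $\varepsilon=1$.

A teacher, however, can use a different pair for each of its first $m$ answers. So $\mathrm{QC}_{\varepsilon,d}(C,P)>\|C\|/2$. By Theorem 15, the dimension of order $r\ge2$ is at least $(\|C\|/2)^{1-1/r}$.
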